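# The Cost of a Linear Layer in Deep Morphological Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep morphological neural networks (DMNNs) replace dense linear layers by max-plus and min-plus layers. With one learnable scaling per unit they are universal approximators, and they have as many weights as linear networks of the same width. We show that they can nevertheless need polynomially more units, at every depth. With $O(\log n)$-bit parameters, a DMNN needs $\Omega((n/\log n)^{3/2})$ units to explain even a constant fraction of the variance of a random $n\times n$ linear layer. The same bound holds for a scalar ReLU network with $2n$ hidden neurons, whatever fixed activations the DMNN uses. The proof rests on a structure theorem. Outside a set of small measure, a dense DMNN with $N$ units splits into $2^{O(K\log^2N)}$ subnetworks, each with $O(N/K)$ connections per unit and each able to recognize its own inputs. This yields a general lower bound for random linear models, which is tight up to logarithmic factors. At fixed depth $L\ge2$, with arbitrary real weights, approximating a single linear neuron takes $\exp(\Theta(n^{1/(2L-2)}))$ units.

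## 1 Introduction

A dense linear layer of width $n$ has $n^2$ weights, and so does a dense max-plus layer. The second needs no multiplications. Whether it can do the work of the first is a basic question about the role of the underlying algebra in deep learning.

Mathematical morphology offers reasons for optimism. Maragos and Schafer (1987) expressed averaging filters as suprema of erosions. Morphological perceptrons (MPs; Ritter and Sussner, 1996), dilation-erosion perceptrons (DEPs; Araújo, 2011) and min-max-plus networks (Luo and Fan, 2021) made such operators trainable. These models also tolerate heavy pruning (Zhang et al., 2019; Dimitriadis and Maragos, 2021).

Fotopoulos and Maragos (2025) introduced the Max-Plus-Min (MPM) network, in which a layer of width $n$ has only $O(n)$ non-morphological parameters. They proved its universality with a moderate number of active weights. Their construction, however, spends a separate unit on every coefficient of a linear map, so a dense layer costs order $n^2$ units. Their experiments instead compare morphological and linear networks of equal width, and an accuracy gap remains. Recent work addresses training (Enaieh and Fercoq, 2026; Fotopoulos and Maragos, 2026). This leaves open whether morphological networks of comparable size can represent, even roughly, what linear networks represent.

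Existing lower bounds do not decide this. Those for tropical circuits (Jerrum and Snir, 1982; Hertrich and Stargalla, 2026) exclude negation, and those for Lipschitz networks (Zhang et al., 2022) restrict the norms of the weights. MPM networks have neither restriction and simulate all Boolean circuits. Counting parameters does not help either, since $n$ morphological units already carry order $n^2$ weights.

The closest precedent we know comes from data structures. With little extra memory, a Boolean matrix-vector product can be found by reading a small part of the matrix (Larsen and Williams, 2017), whereas a product over $\mathbb F_2$ cannot (Chakraborty, Kamma and Larsen, 2018). We establish a related phenomenon for entire networks with real signals. Our proof draws on random sampling of constraints (Clarkson, 1995), comparison of differences (Fredman, 1976), fingerprints for independent sets (Kleitman and Winston, 1982), and the richness method (Miltersen et al., 1998).

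**Contributions.**

- We prove that a DMNN of any depth needs $n^{3/2-o(1)}$ units to approximate a random linear layer, or a certain ReLU network of width $2n$, at logarithmic parameter precision. To our knowledge, this is the first polynomial separation that allows arbitrary depth, negations and constant error.
- We show that every dense DMNN is piecewise sparse, whatever its weights and activations.
- We derive a lower bound for general random linear models, and give a construction that matches it up to logarithmic factors.
- We determine the cost of one linear neuron at fixed depth, by adapting classical results on Boolean circuits.

## 2 Prerequisites

Logarithms are in base 2, $[k]=\{1,\dots,k\}$, and $\|\cdot\|$ is the Euclidean norm.

**Morphological operations.** A dilation maps $\mathbf z$ to $\max_j(z_j+w_j)$, and an erosion maps it to $\min_j(z_j+m_j)$. An MPM unit adds a biased dilation and a biased erosion and scales the result by a learnable number. The residual variant RMPM adds skip connections. The variant MPM-SVD places the scalings between two fixed orthogonal matrices. The following model contains all three.

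**Definition 1 (Morphological network).** A *$b$-bit format* consists of a set $\Theta\subset\mathbb R$ of at most $2^b$ weights and, for each $i\ge1$, a library $\Sigma_i$ of at most $2^b$ real functions. A *network of size $N$* in this format maps an input $\mathbf x$ to signals $z_1,\dots,z_N$. Each signal is either a dilation

$$z_i=\max_{j\in J_i}(z_j+w_{ij}),\qquad \emptyset\ne J_i\subseteq[i-1],\quad w_{ij}\in\Theta,$$

or an activation $z_i=\sigma(\mathbf x,z_1,\dots,z_{i-1})$ with $\sigma\in\Sigma_i$. The output is the last signal, or the last $n$ signals for a vector-valued network.

Arithmetic is exact and depth is unrestricted. The library functions are arbitrary, but the format is fixed before the target is drawn.

Inputs, constants and negations are activations. Biases are connections from the constant $0$, and an erosion equals $-\max_j(-z_j-m_j)$. Hence every unit of an MP, DEP, min-max-plus, MPM, RMPM or MPM-SVD network amounts to $O(1)$ signals. Parameters with $b_0$ bits give a format with $b=O(b_0+\log N)$. Fixed dense matrices and normalizations are allowed. The model only excludes learning many parameters within one activation.

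**Random linear models.** Our targets have the form $\langle\boldsymbol\theta,\phi(\mathbf x)\rangle$, with Gaussian $\boldsymbol\theta$. We need features that do not collapse to a small subspace, even on rare events.

**Definition 2 (Spread features).** Let $\mu$ be a distribution on a finite set, and let $\phi$ map this set to unit vectors in $\mathbb R^D$. We call $\phi$ *$\kappa$-spread* if every orthogonal projection $P$ of rank $r$ satisfies

$$\mu\big(\|P\phi\|>2\sqrt{r/D}+t\big)\le4e^{-\kappa t^2}\qquad\text{for all }t>0.$$

## 3 Lower bounds for deep morphological neural networks

We state the separation first, followed by the two results behind it. All proofs are in the appendices.

**Linear layers and ReLU networks.** Let $A$ be an $n\times n$ matrix with independent standard Gaussian entries. Up to scaling, this is a linear layer at its usual initialization. Let $\mathbf x,\mathbf y$ be independent and uniform on $\{-1,1\}^n$, and put

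$$f_A(\mathbf x,\mathbf y)=\mathbf y^\top A\mathbf x/n .$$

For $y=\pm1$ and $|t|\le T$ we have $yt=\mathrm{ReLU}(t+Ty)+\mathrm{ReLU}(-t-Ty)-T$. Thus $f_A$ is a ReLU network with one hidden layer of $2n$ neurons.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $n$. Fix a $b$-bit format with $\log n\le b\le n^{2/3}$. With probability at least $1-e^{-cn^2}$ over $A$, every network $\Phi$ in this format of size at most*

$$c\,\frac{n^{3/2}}{(b\log n)^{3/4}}$$

*satisfies:*

*(a) $\mathbb E\,\|\Phi(\mathbf x)-A\mathbf x\|^2\ge(1-\varepsilon)n^2$, if it has input $\mathbf x$ and $n$ outputs;*

*(b) $\mathbb E\,(\Phi(\mathbf x,\mathbf y)-f_A(\mathbf x,\mathbf y))^2\ge1-\varepsilon$, if it has input $(\mathbf x,\mathbf y)$ and one output.*

With high probability, the zero function has errors $(1+o(1))n^2$ and $1+o(1)$. Below the stated size, a morphological network is therefore barely better than one that ignores its input. The network may depend on $A$ in any way, so no training algorithm can remove this obstruction.

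**Dense networks are piecewise sparse.** On a given input, a dilation needs only its winning connection. This alone says little, because the winners change with the input. We show that a small amount of information about the input narrows down all winners at once, and that the narrowing can be verified without the discarded weights.

To handle ties, we order pairs in $\mathbb R\times\mathbb Z$ lexicographically and identify a real number $c$ with $(c,0)$. The *labels* of a network on an input are

$$\zeta_j=(z_j,j)\ \text{ for each signal }j,\qquad \eta_i=\max_{j\in J_i}(\zeta_j+w_{ij})\ \text{ for each dilation }i. \tag{1}$$

The first coordinate of $\eta_i$ is $z_i$. We call the second the *winner* of $i$.

A *test* compares the difference of two labels with a signed sum of at most four weights of the original network, using $<,\le,=,\ge$ or $>$. An *expert* is a copy of the network with some dilation connections deleted, together with a list of tests. It *accepts* an input if its own labels pass all the tests.

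**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\Phi$ have size at most $N$, where $N\ge2$, with arbitrary real weights and activations. Let $\mu$ be a finitely supported input distribution, and let $K\in[N]$. There is a family of at most $2^{CK\log^2N}$ experts such that:*

1. *each expert keeps at most $2N/K+1$ connections per dilation and has at most $C(N\log N+K^2\log^2N)$ tests;*
2. *on every input that it accepts, an expert has the same signals as $\Phi$;*
3. *no input is accepted by two experts, and the inputs accepted by none have measure at most $1/N$.*

This is an exact, input-dependent form of pruning. Its cost does not accumulate over the layers.

**A general lower bound.** For $\kappa$-spread features, restricting the input to an event of probability $2^{-o(\kappa)}$ leaves a model with order $D$ relevant parameters. By Theorem 4, a morphological network uses only about $N^2/\kappa$ weights on a typical event of a suitable partition. Comparing the two counts gives the next result.

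**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds for all large $D$. Let $\phi$ be $\kappa$-spread with $\log^4D\le\kappa\le\sqrt D$, and fix a $b$-bit format with $\log D\le b\le\kappa$. With probability at least $1-e^{-cD}$ over $\boldsymbol\theta\sim\mathcal N(0,I_D)$, every network $\Phi$ in this format of size at most*

$$c\,\frac{\sqrt{D\kappa}}{(b\log D)^{3/4}}$$

*satisfies $\mathbb E_\mu(\Phi-\langle\boldsymbol\theta,\phi\rangle)^2\ge1-\varepsilon$.*

Parameter counting gives only about $\sqrt D$. The additional factor $\sqrt\kappa$ is optimal, as sums of lookup tables show.

**Proposition 6.** *Let the input consist of $k$ independent uniform blocks $(s_i,\mathbf u_i,\mathbf v_i)\in\{-1,1\}^{1+m+m}$. Put $D=k4^m$ and define $\phi$ by*

$$\langle\boldsymbol\theta,\phi\rangle=k^{-1/2}\sum_{i=1}^k s_i\,\theta_i(\mathbf u_i,\mathbf v_i).$$

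*Then $\phi$ is $\kappa$-spread with $\kappa=k/16$. Whenever $\|\boldsymbol\theta\|_\infty\le D$, a network of size $O(\sqrt{D\kappa})$ in a fixed $O(\log D)$-bit format approximates this function uniformly within $D^{-1/2}$. It uses only dilations, scalings and sums of two signals.*

**Bounded depth.** At small depth, a single linear neuron is already exponentially expensive. A *layered network of depth $L$* starts from arbitrary functions of single input coordinates. Each unit in layers $1,\dots,L$ is an arbitrary function of at most three dilations or erosions of earlier layers, with arbitrary real weights. This includes DEP, min-max-plus, MPM and RMPM networks, but not MPM-SVD.

**Theorem 7.** *Let $s(\mathbf x)=n^{-1/2}\sum_ix_i$, with $\mathbf x$ uniform on $\{-1,1\}^n$. Let $L\ge2$ and $\varepsilon\in(0,1)$.*

*(a) If a layered network of depth $L$ with $N$ units satisfies $\mathbb E(\Phi-s)^2\le1-\varepsilon$, then $\log(3Nn)\ge c(\varepsilon n)^{1/(2L-2)}$, where $c>0$ is absolute.*

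*(b) For fixed $L$ and $\varepsilon$, some layered network of depth $L$ with $\exp(O(n^{1/(2L-2)}))$ units satisfies $\mathbb E(\Phi-s)^2\le\varepsilon$.*

The exponent is the one found for approximating majority by Boolean circuits (O'Donnell and Wimmer, 2007; Amano, 2009), and we use the same methods. The theorem adds that real morphological weights and arbitrary unit-wise activations do not improve it. In particular, polynomial size requires depth $\Omega(\log n/\log\log n)$.

## 4 Consequences and limitations

**Existing architectures.** Theorem 3 covers both constrained settings of Fotopoulos and Maragos (2025). Rounding extends it to real parameters.

**Corollary 8.** *Fix $\varepsilon\in(0,1)$ and an MPM, RMPM or MPM-SVD architecture with $U$ units and $L$ layers, whose fixed matrices do not depend on $A$. The following holds with probability $1-e^{-\Omega(n^2)}$. If the network attains $\mathbb E\|\Phi(\mathbf x)-A\mathbf x\|^2\le(1-\varepsilon)n^2$, then:*

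*(a) $U=\Omega((n/\log n)^{3/2})$, if its parameters come from a fixed set of $n^{O(1)}$ numbers;*

*(b) $U=\Omega((n/\log n)^{3/2}L^{-3/4})$, if its parameters are real numbers of magnitude $n^{O(1)}$.*

The table lists the resulting cost of replacing one linear layer with $n^2$ weights.

| Shape of the morphological network | $O(\log n)$-bit parameters | Real parameters of magnitude $n^{O(1)}$ |
|---|---|---|
| Width $O(n)$ | at least $n^{1/2-o(1)}$ layers | at least $n^{2/7-o(1)}$ layers |
| Polylogarithmic depth, two or more dense hidden layers of equal width | at least $n^{3-o(1)}$ weights | at least $n^{3-o(1)}$ weights |

This is consistent with their universality theorem, which counts the active weights of a wide, sparse network.

**The role of precision.** Some dependence on $b$ is necessary. Scale and round $A$ to integers of $O(\log n)$ bits, and store each column as the digits of one large multiplier. Then $n$ scalings and additions pack all of $A\mathbf x$ into a single number. Bit extraction (Bartlett, Maiorov and Meir, 1998) unpacks it with $O(n\log n)$ signals. This construction uses parameters of order $n\log n$ bits.

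**The remaining gap.** Theorem 5 is tight up to logarithmic factors in general, but we do not know whether Theorem 3 is. The direct construction for a linear layer has $O(n^2)$ units. In the model of Definition 1, $O(ts)$ signals can read one row from each of $t$ tables of size $s\times s$ and decode the result by any fixed rule. An exponent above $3/2$ would therefore give lower bounds for data structures that make polynomially more lookups than the query has bits. We know of no technique for this.

## 5 Conclusion

Morphological and linear layers of equal width store the same number of weights, but a morphological network cannot use its weights as freely. A few of its units bound all of its signals, and these bounds rule out most connections. As a result, imitating a dense linear layer at ordinary precision takes polynomially more units, at any depth. The same structure suggests that input-dependent sparse computation is a natural use for these networks. The exact exponent for a linear layer, between $3/2$ and $2$, remains open.

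## Organization of the appendix

- Appendix A proves the structure theorem, Theorem 4.
- Appendix B proves Theorem 5, then Theorem 3, Proposition 6 and Corollary 8.
- Appendix C proves Theorem 7.

## A Dense networks are piecewise sparse

The value of a dilation bounds each of its inputs from above. A few dilations, which we call *pivots*, therefore give an upper envelope for the signals. For well-chosen pivots, this envelope leaves few candidates for the winner of any other dilation. We also need the choice of pivots to be verifiable by tests, so that the experts accept disjoint sets.

Put $q=\lfloor2N/K\rfloor\ge2$. Let $\Delta$ be the set of signed sums of at most four weights of $\Phi$, so that $|\Delta|\le(2N^2+1)^4$. For a set $R$ of pivots, define

$$\bar\zeta_j=\min\{\eta_r-w_{rj}:\ r\in R,\ j\in J_r\},\qquad\min\emptyset=+\infty. \tag{2}$$

By (1), $\zeta_j\le\bar\zeta_j$. A *contender* of a dilation $i$ is an index $j\in J_i$ with $\bar\zeta_j+w_{ij}>\eta_i$. We call $i$ *settled* if it has at most $q$ contenders. Pivots have no contenders, and enlarging $R$ never creates one.

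**Lemma A.1.** *Fix an input and a set $R$, and let $\mathcal U$ be the set of unsettled dilations. Order the dilations uniformly at random. Add to $R$ the first $K$ members of $\mathcal U$, or all of them if there are fewer. The expected number of unsettled dilations afterwards is at most $|\mathcal U|/2$.*

*Proof.* We may assume $|\mathcal U|>K$. Let $i$ be a uniformly random member of $\mathcal U$ that was not added. Fix a signal $j$. Put $a_r=\eta_r-w_{rj}$ if $j\in J_r$, and $a_r=+\infty$ otherwise.

If $j$ remains a contender of $i$, then $a_i<a_r$ for each of the $K$ new pivots $r$. Given the set formed by $i$ and the new pivots, $i$ is uniform in it. Hence this event has probability at most $1/(K+1)$.

The expected number of contenders of $i$ is thus at most $N/(K+1)$. Since $q+1>2N/K$, Markov's inequality shows that $i$ is unsettled with probability less than $1/2$. ∎

The *profile* of $R$ on an input records the winners of the pivots and the signs of $\eta_r-\eta_{r'}-c$ for all $r,r'\in R$ and $c\in\Delta$.

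**Lemma A.2.** *A set $R$ has $N^{O(|R|)}$ possible profiles. Together with $R$, the signs in a profile determine:*

1. *for each $j$ with $\bar\zeta_j<+\infty$, a pivot $p(j)$ attaining the minimum in (2);*
2. *for each dilation $i$, a ranking of $J_i$ by non-increasing value of $\bar\zeta_j+w_{ij}$.*

*These choices are valid for any values of the pivot labels that have the recorded signs.*

*Proof.* There are at most $N^{|R|}$ choices of winners. Given the winners, the signs are determined by those of the real numbers $z_r-z_{r'}-c$. These are $H\le N^2|\Delta|$ affine functions on $\mathbb R^{|R|}$. The standard bound on the faces of a hyperplane arrangement gives at most $(2H+1)^{|R|}$ sign vectors.

Whether $\bar\zeta_j$ is finite depends only on $R$. Every remaining comparison needed in items 1 and 2 rearranges into a comparison of some $\eta_r-\eta_{r'}$ with an element of $\Delta$. We break ties by index. ∎

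If $|J_i|>q$, let $g=g(i)$ be the $(q+1)$-st index in the ranking of $J_i$. Then $i$ is settled exactly when $\bar\zeta_g$ is finite and

$$\eta_{p(g)}-w_{p(g)g}+w_{ig}\le\eta_i. \tag{3}$$

If $|J_i|\le q$, then $i$ is always settled. So, given $R$ and its profile, whether $i$ is settled is either already determined or decided by one test.

*Proof of Theorem 4.* **The partition.** Start from $R_0=\emptyset$ and apply Lemma A.1 for $S=\lceil2\log N\rceil$ rounds with independent orders. This gives $R_0\subseteq R_1\subseteq\dots\subseteq R_S$. For each input, some dilation remains unsettled with probability at most $N2^{-S}\le1/N$. By averaging, we can fix the $S$ orders so that the inputs for which this happens have measure at most $1/N$.

The *transcript* of an input consists of $R_1,\dots,R_S$ and the profile of $R_S$. It determines the profiles of all earlier pivot sets. Group the inputs that end with all dilations settled into *cells*, according to their transcripts. Since $|R_S|\le KS$, Lemma A.2 bounds the number of cells by $N^{O(KS)}=2^{O(K\log^2N)}$.

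**The expert of a nonempty cell.** Use the rankings and the maps $p,g$ belonging to $R_S$. If $|J_i|\le q$, keep all connections of $i$. Otherwise keep the first $q$ indices in its ranking, and also the winner of the pivot $p(g(i))$ if that winner belongs to $J_i$. Use three groups of tests.

- **(T1)** The pivots have the recorded profile. A winner $j$ of $r$ is checked by $\eta_r-\zeta_j=w_{rj}$. For each pair $r,r'$, two tests locate $\eta_r-\eta_{r'}$ relative to the finite ordered set $\Delta$.
- **(T2)** In each round $s$, the new pivots are unsettled with respect to $R_{s-1}$. If $K$ pivots were added, every other dilation preceding the last of them in that round's order is settled with respect to $R_{s-1}$. If fewer were added, every other dilation is. Finally, all dilations are settled with respect to $R_S$. We express these conditions by (3), omitting those already determined by the profile.
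- **(T3)** For the final pivot set, $\zeta_j\le\eta_{p(j)}-w_{p(j)j}$ whenever $\bar\zeta_j$ is finite.

There are $O(K^2S^2+NS)$ tests, which proves item 1. For items 2 and 3, we show that the expert accepts exactly its cell and agrees with $\Phi$ there.

**Inputs in the cell are accepted.** Let $j$ be the winner of a dilation $i$, and suppose that it is not among the first $q$ indices. With $g=g(i)$, the ranking and (3) give

$$\eta_i=\zeta_j+w_{ij}\le\bar\zeta_j+w_{ij}\le\eta_{p(g)}-w_{p(g)g}+w_{ig}\le\eta_i.$$

Equality holds throughout. Comparing second coordinates shows that $j$ is the winner of $p(g)$, so this connection was kept.

Thus all winners are kept. By induction on the signals, the expert has the same labels as $\Phi$. These labels pass (T1) and (T2) by the definition of the cell, and (T3) by (1).

**Accepted inputs lie in the cell.** Let $\zeta',\eta'$ be the labels of the expert on an accepted input. Consider a deleted connection from $j$ to $i$, and put $g=g(i)$. The cell is nonempty and $i$ is settled on it, so $\bar\zeta_g$ is finite. Since $j$ does not precede $g$ in the ranking, $\bar\zeta_j$ is finite too. Then

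$$\zeta'_j+w_{ij}\ \le\ \eta'_{p(j)}-w_{p(j)j}+w_{ij}\ \le\ \eta'_{p(g)}-w_{p(g)g}+w_{ig}\ \le\ \eta'_i .$$

The first inequality is (T3). The second follows from (T1) and Lemma A.2. The third is the last condition of (T2).

Restoring the deleted connections therefore changes no maximum. By induction on the signals, $\zeta'$ and $\eta'$ are the labels of $\Phi$. Induction on the rounds, using (T1) and (T2), now shows that the input has the recorded transcript and ends with all dilations settled. ∎

## B Lower bounds at arbitrary depth

We first show that one fixed expert is very unlikely to fit the target on its cell. A union bound then covers all experts in the format.

**Lemma B.1.** *Let $\phi$ be $\kappa$-spread and $0<\delta<1/11$. Fix a set $G$ with $\mu(G)\ge(4/\delta)e^{-\kappa\delta}$ and a function $h:G\to\mathbb R$. Then*

$$\Pr_{\boldsymbol\theta}\Big(\mathbb E_\mu\big[(\langle\boldsymbol\theta,\phi\rangle-h)^2\mid G\big]\le1-11\delta\Big)\le e^{-\delta^3D/4}.$$

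*Proof.* The matrix $\mathbb E[\phi\phi^\top\mid G]$ has trace 1. Let $\lambda_1\ge\dots\ge\lambda_D\ge0$ be its eigenvalues, with orthonormal eigenvectors $\mathbf e_l$. Let $P$ project onto the first $r=\lfloor\delta D\rfloor$ of them. Definition 2 with $t=\sqrt\delta$ gives

$$\sum_{l\le r}\lambda_l=\mathbb E[\|P\phi\|^2\mid G]\le9\delta+\frac{4e^{-\kappa\delta}}{\mu(G)}\le10\delta.$$

Also $\lambda_l\le1/(r+1)$ for $l>r$. Consequently,

$$m:=\sum_{l>r}\lambda_l\ge1-10\delta,\qquad\sum_{l>r}\lambda_l^2\le\frac1{\delta D}.$$

We now omit zero eigenvalues. The functions $\langle\mathbf e_l,\phi\rangle/\sqrt{\lambda_l}$ are orthonormal under $\mu(\cdot\mid G)$. By Bessel's inequality, the conditional error is at least

$$Z=\sum_{l>r}\lambda_l(\xi_l-a_l)^2.$$

Here the $\xi_l=\langle\boldsymbol\theta,\mathbf e_l\rangle$ are independent standard Gaussians, and the $a_l$ depend only on $G$ and $h$.

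For a standard Gaussian $\xi$, any real $a$ and any $v\ge0$,

$$\mathbb E\,e^{-v(\xi-a)^2}\le(1+2v)^{-1/2}\le e^{-v+v^2}.$$

Markov's inequality applied to $e^{-uZ}$ gives $\Pr(Z\le m-\delta)\le\exp(-u\delta+u^2/(\delta D))$ for $u\ge0$. Take $u=\delta^2D/2$. ∎

*Proof of Theorem 5.* Put $\delta=\varepsilon/13$ and $\ell=\log D$. For a small constant $\gamma=\gamma(\varepsilon)\in(0,1)$, set

$$K=\Big\lfloor\frac{\gamma\kappa}{\ell^{3/2}b^{1/2}}\Big\rfloor,\qquad N=\big\lfloor\gamma\sqrt{DK/b}\big\rfloor.$$

The hypotheses imply $K\to\infty$ as $D\to\infty$. For large $D$ we have $1/\delta\le K\le N\le D$ and $N\ge c\sqrt{D\kappa}/(b\ell)^{3/4}$. Moreover,

$$K\ell^2\le\gamma\kappa,\qquad \frac{bN^2}{K}\le\gamma D,\qquad bK^2\ell^2\le\gamma D,\qquad bN\ell\le\gamma\ell^{1/4}D^{7/8}\le\gamma D. \tag{4}$$

Consider all experts, of all networks of size at most $N$ in the format, that obey item 1 of Theorem 4. Each activation, kept connection and test can be specified with $O(b+\log N)=O(b)$ bits. By (4), there are at most $2^{O(\gamma D)}$ such descriptions. A description determines the accepted set $G$ and the output $h$ on it, without reference to the original network or to $\boldsymbol\theta$.

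For small $\gamma$, the number of descriptions is at most $e^{\delta^3D/8}$. By Lemma B.1, the following event has probability at least $1-e^{-\delta^3D/8}$: every such expert with $\mu(G)\ge(4/\delta)e^{-\kappa\delta}$ has conditional error greater than $1-11\delta$.

Assume this event, and apply Theorem 4 to any network of size at most $N$. By (4), it has at most $2^{C\gamma\kappa}$ cells. The cells of measure below $(4/\delta)e^{-\kappa\delta}$ have total measure at most $\delta$, provided $\gamma$ is small and $D$ is large. The uncovered inputs have measure at most $1/N\le\delta$.

The remaining cells are disjoint, and on each of them the network agrees with its expert. Its total error is therefore at least $(1-2\delta)(1-11\delta)\ge1-\varepsilon$. ∎

To verify Definition 2 we use a standard consequence of the convex distance inequality (Talagrand, 1995). Suppose a random vector has independent blocks, each ranging over a finite set of Euclidean diameter at most 2. If $F$ is convex and $\lambda$-Lipschitz, then

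$$\Pr(F>\operatorname{med}F+t)\le2e^{-t^2/(16\lambda^2)}. \tag{5}$$

For $F\ge0$, Markov's inequality gives $\operatorname{med}F\le\sqrt{2\,\mathbb EF^2}$.

**Lemma B.2.** *The map $\phi(\mathbf x,\mathbf y)=\mathbf y\otimes\mathbf x/n$ is $(n/100)$-spread, with $D=n^2$.*

*Proof.* We have $\|\phi\|=1$ and $\mathbb E\phi\phi^\top=I/D$. Let $P$ have rank $r$, and define $H(\mathbf y)=(\mathbb E_{\mathbf x}\|P\phi\|^2)^{1/2}$. This is an $n^{-1/2}$-Lipschitz seminorm on $\mathbb R^n$ with $\mathbb EH^2=r/D$. For fixed $\mathbf y\in\{-1,1\}^n$, the map $\mathbf x\mapsto\|P\phi\|$ is also convex and $n^{-1/2}$-Lipschitz.

Apply (5) to both functions. With probability at least $1-4e^{-nu^2/16}$,

$$\|P\phi\|\le\sqrt2\,H(\mathbf y)+u\le2\sqrt{r/D}+(1+\sqrt2)u .$$

Take $u=2t/5$. ∎

*Proof of Theorem 3.* The function $f_A$ is the linear model with the features of Lemma B.2 and coefficient vector $A$. A $b$-bit format is also a $(2b+1)$-bit format, and $\log D\le2b+1\le n/100$ for large $n$. Theorem 5 gives (b).

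For (a), add to each library $\Sigma_i$ with $i>n$ the inner product of $\mathbf y/n$ with the preceding $n$ signals. The result is still a $(2b+1)$-bit format. Appending this activation turns $\Phi(\mathbf x)$ into a scalar network with error

$$\mathbb E\big(\mathbf y^\top(\Phi(\mathbf x)-A\mathbf x)/n\big)^2=n^{-2}\,\mathbb E\|\Phi(\mathbf x)-A\mathbf x\|^2 .$$

Theorem 5 applies again, after decreasing $c$. ∎

*Proof of Proposition 6.* The vector $\sqrt k\,\phi$ consists of $k$ independent blocks, each a uniformly random signed basis vector. Hence $\|\phi\|=1$ and $\mathbb E\phi\phi^\top=I/D$. Applying (5) with $\lambda=k^{-1/2}$ shows that $\phi$ is $(k/16)$-spread.

For the construction, we split each address in two, as is done for Boolean circuits of unbounded fan-in (Dančík, 1996). Round $\boldsymbol\theta$ to multiples of $1/D$ in $[-D,D]$. This changes the function by at most $\sqrt k/D\le D^{-1/2}$.

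For $\boldsymbol\pi\in\{-1,1\}^m$, let $h_{\boldsymbol\pi}(\mathbf u)=D\min_l(\pi_lu_l-1)$. It equals $0$ if $\mathbf u=\boldsymbol\pi$ and $-2D$ otherwise. Therefore

$$\theta_i(\mathbf u,\mathbf v)=\max_{\boldsymbol\pi'}\Big[h_{\boldsymbol\pi'}(\mathbf v)+\max_{\boldsymbol\pi}\big(h_{\boldsymbol\pi}(\mathbf u)+\theta_i(\boldsymbol\pi,\boldsymbol\pi')\big)\Big],$$

which uses $O(2^m)$ signals. We apply the sign through $st=\max(t+Ds,-t-Ds)-D$, valid for $|t|\le D$. Adding the $k$ results and scaling gives size $O(k2^m)=O(\sqrt{D\kappa})$. ∎

*Proof of Corollary 8.* We may assume $U\le n^2$. The network has $n$ output units, so its size is $O(U)$. In case (a) its format has $b=O(\log n)$, and we apply Theorem 3 with $\varepsilon/2$.

In case (b), all signals have magnitude $n^{O(L)}$. In the maximum norm, each layer is $n^{O(1)}$-Lipschitz in its input and $n^{O(L)}$-Lipschitz in its parameters. Round the learnable parameters to multiples of $n^{-C'L}$, with $C'$ a large constant. This changes each output by at most $1/n$, so the error remains below $(1-\varepsilon/2)n^2$.

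The rounded network has a fixed format with $b=\Theta(L\log n)$. If $b\le n^{2/3}$, Theorem 3 gives the claim. Otherwise the claim follows from $U\ge n$. ∎

## C A linear neuron at bounded depth

A *$p$-restriction* independently leaves each variable free with probability $p$, and otherwise fixes it uniformly. Given an ordered list of conjunctions, the *canonical decision tree* repeatedly queries the free variables of the first conjunction not yet falsified. It stops when that conjunction is satisfied or none remains.

We use Håstad's (1986) switching lemma in its canonical-tree form (see Thapen, 2022). If each conjunction has at most $t$ literals and $p<1/9$, then under a $p$-restriction the canonical tree has depth at least $u$ with probability at most $(9pt)^u$.

**Lemma C.1.** *Let $F$ be a dilation or erosion of real-valued decision trees of depth at most $t$, where $t\ge1$. After a $1/(36t)$-restriction, $F$ requires decision tree depth at least $u$ with probability at most $4^{-u}$. The expected number of variables on which it depends is at most 2.*

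*Proof.* Each leaf of each tree is a conjunction of at most $t$ literals. Assign to it its value plus the weight of its tree. Sort these conjunctions by value, in decreasing order for a dilation and increasing order for an erosion. Then $F$ is the value of the first satisfied conjunction, which the canonical tree identifies. The switching lemma gives the first claim. A tree of depth $u$ involves fewer than $2^u$ variables, and $\sum_{u\ge0}2^u4^{-u}=2$. ∎

*Proof of Theorem 7.* (a) Let $t=\lceil\log(3Nn)\rceil$. Apply a $1/36$-restriction for the first layer, and an independent $1/(108t)$-restriction for each later layer. Their composition $\rho$ is a $p$-restriction with $p=\frac1{36}(108t)^{-(L-1)}$.

Say that a layer fails if one of its dilations or erosions requires depth at least $t$ after that layer's restriction. Until the first failure, all units processed so far have depth at most $3t$. By Lemma C.1, the probability of any failure is at most $3N4^{-t}\le1/n$.

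Let $V$ be the number of variables on which the restricted output $\Phi_\rho$ depends. Applying the last claim of Lemma C.1 to the output unit gives $\mathbb EV\le3\cdot2+n\cdot\frac1n=7$.

Write $\widehat F(i)=\mathbb E[Fx_i]$. Then $\mathbb E_\rho\widehat{\Phi_\rho}(i)=p\,\widehat\Phi(i)$, and at most $V$ of the numbers $\widehat{\Phi_\rho}(i)$ are nonzero. By the Bessel and Cauchy–Schwarz inequalities,

$$p\sqrt n\,|\mathbb E[\Phi s]|\le\mathbb E_\rho\sum_i|\widehat{\Phi_\rho}(i)|\le\mathbb E_\rho\big[\sqrt V\,\|\Phi_\rho\|_{L^2}\big]\le\sqrt7\,\|\Phi\|_{L^2}.$$

Since $\mathbb Es^2=1$, completing the square gives $\mathbb E(\Phi-s)^2\ge1-7/(p^2n)$. The hypothesis now forces $(108t)^{L-1}\ge\sqrt{\varepsilon n}/96$, which proves (a).

(b) Amano (2009) proved the following for fixed $L\ge2$ and $\beta>0$. Some depth-$L$ AND/OR circuit on literals, of size $\exp(O(n^{1/(2L-2)}))$, agrees with the majority of $2n+1$ bits on all but a $\beta$ fraction of inputs. Since majority is self-dual, we may take its top gate to be an OR.

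Partition $[-T,T]$ into intervals of length $\gamma$. Fixing the last $n+1$ bits turns majority into the predicate $s(\mathbf x)>\tau$. By the central limit theorem, for large $n$ a random fixing places $\tau$ in each interval with probability at least some $a=a(T,\gamma)>0$. So the $k$-th interval contains a threshold $\tau_k$ whose restricted circuit $C_k$ errs with probability at most $\beta/a$.

Feed these circuits the values $\pm Tx_i$, and replace OR by maximum and AND by minimum. Their outputs are then $\pm T$. Set

$$\Phi=\max\Big(-T,\ \max_k\,(C_k-T+\tau_k)\Big).$$

This maximum merges with the top gates into one dilation, so the depth remains $L$.

When all the circuits are correct, $|\Phi-s|\le2\gamma+\max(|s|-T,0)$. The complementary event has probability at most $2T\beta/(\gamma a)$. We always have $|\Phi|\le T$, and $\mathbb Es^4\le3$. Choosing $T$ large, then $\gamma$ small, and then $\beta$ small makes the mean squared error at most $\varepsilon$. ∎
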